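\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Differentiate along a line: A short proof of the learning rate bounds for shallow nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bound on the gradient Lipschitz constant of a loss supplies a learning rate for gradient descent. The main result of Tholeti and Kalyani consists of four such bounds, for sigmoid and ReLU networks with one or two hidden layers. In this work, all four cases are derived from the chain rule along a line, the Cauchy--Schwarz inequality and one completion of squares. Their exact constant for a single ReLU layer is recovered in full. The other three bounds are false as printed, so we give counterexamples and prove corrected versions for all widths, inputs and labels. For a single layer of $k$ sigmoid neurons, the corrected bound implies the printed one for every label $y\le 3k/4$, apart from a rounding error in the printed constant when $k=1$.
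\end{abstract}

\section{Introduction}
Neural networks are commonly trained by Gradient Descent (GD), with a learning rate found by trial. If the gradient of the loss is $\alpha$-Lipschitz, no step with a rate of at most $1/\alpha$ increases the loss \cite{nesterov}. Tholeti and Kalyani \cite{tk}, continuing their work in \cite{tk19}, based a tuning method for shallow networks on this fact. Their main result is an explicit estimate of $\alpha$ for the quadratic loss in four settings: one hidden layer with sigmoid or ReLU activation \cite[Theorems 1, 2 and Lemma 3]{tk}, and two hidden layers with either activation \cite[Theorems 5, 6]{tk}.

Related estimates appear in several other works. For one hidden layer, the authors of \cite[Lemma 6.6]{os} bound the Jacobian by means of Hadamard products, which yields the upper half of the ReLU result. In \cite[Lemma 6]{rk}, the two terms of the Hessian are separated by the triangle inequality, and another bound for smooth activations is given in \cite{gm}. Deeper networks are handled by a recursion over the layers in \cite{hkt}. More recently, a closed-form eigenvalue bound for the cross-entropy loss was derived in \cite{omae}, and a generalized smoothness condition was used to analyze GD in \cite{mk}.

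Our two tools are well known. Derivatives are propagated through a network along a single direction in \cite{pearlmutter}, and the curvature of the loss is estimated direction by direction in \cite{milne,rr}. The weighted Cauchy--Schwarz step is the one that proves the convexity of log-sum-exp \cite[Section 3.1.5]{bv}. We are not aware of its earlier use for the present loss.

\subsection{Motivation}
The proofs in \cite{tk} write out every block of the Hessian. They then appeal to the spectrum of a Kronecker product, Weyl's inequality, and the theorems of Gershgorin and Brauer. A separate appendix is needed for ReLU networks with several data points. The argument of \cite{rk} is shorter, but it is too weak to reach the sigmoid result: for a unit input with label zero it gives about $0.159k$, whereas \cite{tk} has about $0.118k$. We seek an elementary argument that loses nothing in these constants and can be reused for the second layer.

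\subsection{Contributions}
The contributions are three-fold. Firstly, the single layer sigmoid problem is reduced to one scalar expression, from which both entries of the minimum in \cite[Theorem 1]{tk} are obtained in corrected and sharpened form. Secondly, the exact single layer ReLU constant is proved in a few lines for any data set. Finally, the two layer bounds are deduced from the single layer ones by estimating the norms of two vectors.

Theorems 1, 5 and 6 of \cite{tk} cannot be proved verbatim, because the Appendix gives counterexamples to each. Our versions have the same hypotheses, and each is followed by a comparison with the printed statement. No cited result is used in the proofs.

\subsection{Notation}
Vectors and matrices are set in bold, and $\bm A^i$ is column $i$ of $\bm A$. We write $\norm{\cdot}$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. Further, $\norm{\bm x}_1=\sum_i|x_i|$ and $\norm{\bm x}_\infty=\max_i|x_i|$. The largest eigenvalue of a symmetric matrix is $\lambda_{max}$.

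\section{Definitions and Background}
Both architectures have the output $f=\sum_{j=1}^k\phi(z_j)$, where $\bm z\in\mathbb R^k$ is the input to the last hidden layer. The activation $\phi$ is the sigmoid $\sigma(z)=1/(1+e^{-z})$ or the ReLU $s(z)=\max(0,z)$. A data point $(\bm x,y)\in\mathbb R^d\times\mathbb R$ has residual $r=f-y$ and loss $l=r^2/2$. For $N$ points $(\bm x(i),y(i))$, the loss is the average of the individual losses.

\begin{definition}
Let the weights move along a line $\bm\theta+t\bm u$ with $\norm{\bm u}=1$, and let dots denote derivatives in $t$ at $t=0$. The gradient Lipschitz constant of the loss is
\begin{equation}\label{eq:def}
\alpha^*=\sup_{\bm\theta,\bm u}|\ddot l|.
\end{equation}
\end{definition}

Note that $\ddot l=\bm u^T\nabla^2l(\bm\theta)\bm u$. For a smooth loss on an open convex set, $\alpha^*$ is therefore the least Lipschitz constant of $\nabla l$. It also dominates $\sup_{\bm\theta}\lambda_{max}(\nabla^2l)$, which is the quantity estimated in \cite{tk}.

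For ReLU we follow \cite{tk} and apply the chain rule with $s'(z)=\mathbb I_{\{z\ge0\}}$ and $s''=0$. This gives the true derivatives away from the kinks. Across a kink the gradient can jump (see the Appendix), so the ReLU results, here as in \cite{tk}, concern the Hessian under this convention.

For one data point, $\ddot l=\dot f^{\,2}+r\ddot f$. Written out, this is
\begin{equation}\label{eq:chain}
\ddot l=Q(\dot{\bm z})+r\sum_j\phi'(z_j)\ddot z_j,
\qquad
Q(\bm\xi)\triangleq\Big(\sum_j\phi'(z_j)\xi_j\Big)^2+r\sum_j\phi''(z_j)\xi_j^2 .
\end{equation}

\section{Bounding the gradient Lipschitz constant for one hidden layer}\label{sec:one}
Here $z_j=\bm x^T\bm w^j$, with unrestricted weights $\bm w^1,\dots,\bm w^k\in\mathbb R^d$. In a unit direction $(\bm u^1,\dots,\bm u^k)$ we have $\dot z_j=\bm x^T\bm u^j$ and $\ddot z_j=0$. Hence
\begin{equation}\label{eq:one}
\ddot l=Q(\dot{\bm z}),\qquad \norm{\dot{\bm z}}^2=\sum_j(\bm x^T\bm u^j)^2\le\norm{\bm x}^2 .
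\end{equation}

\subsection{Sigmoid activation}
With $v=\frac12-\sigma$, the derivatives of the sigmoid are $\sigma'=\frac14-v^2$ and $\sigma''=2v\sigma'$. Two constants, which \cite{tk} rounds to $0.1$ and $0.077$, enter the bound:
\[
q\triangleq\max|\sigma''|=\frac1{6\sqrt3}=0.09622\ldots,\qquad
\kappa\triangleq\max|(\sigma')^2+\sigma\sigma''|=0.077029\ldots.
\]
The first maximum is at $v^2=1/12$. For the second, $(\sigma')^2+\sigma\sigma''=\sigma^2(1-\sigma)(2-3\sigma)$. This polynomial vanishes at $0$ and $1$, and takes the values $0.077029\ldots$ and $-0.0601\ldots$ at its interior critical points $(15\mp\sqrt{33})/24$.

\begin{theorem}\label{th:sig1}
For one hidden layer with sigmoid activation and $N=1$, we have $\alpha^*\le c_k(y)\norm{\bm x}^2$, where
\begin{equation}\label{eq:c}
c_k(y)=\min\Big(\frac k{16}+q\Big|\frac k2-y\Big|,\ \ 0.116(k-1)+q|y|+\kappa\Big).
\end{equation}
\end{theorem}

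\begin{proof}
By (\ref{eq:one}), it is enough to show that
\begin{equation}\label{eq:Qsig}
|Q(\bm\xi)|\le c_k(y)\norm{\bm\xi}^2\qquad\text{for all }\bm z,\bm\xi\in\mathbb R^k .
\end{equation}
Take $\norm{\bm\xi}=1$. Put $v_j=\frac12-\sigma(z_j)$, $p_j=\frac14-v_j^2>0$ and $\delta=\frac k2-y$, so that $r=\delta-\sum_jv_j$. The Cauchy--Schwarz inequality $(\sum_jp_j\xi_j)^2\le(\sum_jp_j)(\sum_mp_m\xi_m^2)$ gives
\begin{align*}
Q(\bm\xi)&\le\sum_m\xi_m^2\,p_m\Big[\sum_jp_j+2v_mr\Big]\\
&=\sum_m\xi_m^2\,p_m\Big[k\big(\tfrac14+v_m^2\big)+2v_m\delta-\sum_j(v_j+v_m)^2\Big].
\end{align*}
Keep only the square with $j=m$, and use $p_m(\frac14+v_m^2)=\frac1{16}-v_m^4$. This gives the right half of
\begin{equation}\label{eq:key}
-q\Big(\frac k2+|\delta|\Big)\ \le\ Q(\bm\xi)\ \le\ \frac k{16}+\max_m\,2v_mp_m(\delta-2v_m).
\end{equation}
The left half holds because $Q(\bm\xi)\ge-q|r|$. Since $|2v_mp_m|\le q<\frac18$, the first entry of (\ref{eq:c}) follows.

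For the second entry, let $k\ge2$. As $p_m\le\frac14$ and $2v_m(1-2v_m)\le\frac14$, the maximum in (\ref{eq:key}) is at most $\frac1{16}+q|\delta-1|$. Therefore
\[
|Q(\bm\xi)|\le\max\Big(qk,\ \frac{k+1}{16}+q\,\frac{k-2}2\Big)+q|y|\le0.193+0.116(k-2)+q|y|,
\]
which is below the second entry. If $k=1$, then $Q=(\sigma')^2+\sigma\sigma''-y\sigma''$, so $|Q|\le\kappa+q|y|$.
\end{proof}

The bound is exact when $y=k/2$ (take $\bm w^j=\bm0$ and $\bm u^j=\bm x/(\sqrt k\norm{\bm x})$), and also when $k=1$ and $y=0$. The statement printed in \cite[Theorem 1]{tk} is
\begin{equation}\label{eq:p1}
\alpha^*\le\min\Big(\frac k{16}+\frac{|k-y|}{10},\ \ 0.1176(k-1)+\frac{|y|}{10}+0.077\Big)\norm{\bm x}^2 .
\end{equation}
Theorem \ref{th:sig1} implies its first entry for all $y\le3k/4$, since then $|k/2-y|\le|k-y|$. It implies the second entry whenever $k\ge2$ or $|y|\ge0.01$, since $\kappa-0.077<3\cdot10^{-5}$. Some restriction is needed in each case: the first entry is false at $y=k$, and the second is false at $k=1$, $y=0$.

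We now pass to $N$ data points. Suppose that $|Q(\bm\xi)|\le c_i\norm{\bm\xi}^2$ holds for point $i$. Averaging (\ref{eq:one}) and using $\sum_j\norm{\bm u^j}^2=1$,
\begin{equation}\label{eq:N}
|\ddot l|\le\sum_j\frac1N\sum_ic_i\big(\bm x(i)^T\bm u^j\big)^2
\le\lambda_{max}\Big(\frac1N\sum_ic_i\,\bm x(i)\bm x(i)^T\Big).
\end{equation}
With $c_i=c_k(y(i))$, this bounds $\alpha^*$. The eigenvalue is at most the trace $\frac1N\sum_ic_i\norm{\bm x(i)}^2$, which is the averaged form used in \cite{tk}.

\subsection{ReLU activation}
\begin{theorem}\label{th:relu1}
For one hidden layer with ReLU activation and any $N$,
\[
\alpha^*=k\,\lambda_{max}(\bm S),\qquad \bm S=\frac1N\sum_i\bm x(i)\bm x(i)^T .
\]
In particular, $\alpha^*=k\norm{\bm x}^2$ when $N=1$.
\end{theorem}

\begin{proof}
By Cauchy--Schwarz,
\begin{equation}\label{eq:Qrelu}
0\le Q(\bm\xi)=\Big(\sum_js'(z_j)\xi_j\Big)^2\le k\norm{\bm\xi}^2 ,
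\end{equation}
so (\ref{eq:N}) gives the upper bound. For equality, take $\bm w^j=\bm0$ and $\bm u^j=\bm e/\sqrt k$, where $\bm e$ is a unit top eigenvector of $\bm S$. Every $s'(z_j)$ is then one, and $\ddot l=k\,\bm e^T\bm S\bm e$.
\end{proof}

The proof shows that $\lambda_{max}(\nabla^2l)$ is largest when every indicator equals one, which is \cite[Lemma 3]{tk}. Thus that lemma, \cite[Theorem 2]{tk} and the exact constant for $N$ points are all recovered. The $kd\times kd$ eigenvalue problem of \cite{tk} is replaced by one of size $d\times d$.

\section{Bounding the gradient Lipschitz constant for two hidden layers}
The weights are now $\bm V\in\mathbb R^{d\times k_1}$ and $\bm W\in\mathbb R^{k_1\times k_2}$. As in \cite{tk}, all their entries are smaller than $\beta$ in absolute value. The first layer outputs $h_i=\phi(\bm x^T\bm V^i)$, and $\bm z=\bm W^T\bm h$, so $k=k_2$. The form $Q$ was bounded in Section \ref{sec:one}, and only $\dot{\bm z}$ and $\ddot{\bm z}$ remain. We take $N=1$; by (\ref{eq:def}), the average of the resulting bounds is valid for $N$ points.

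\begin{lemma}\label{lem:two}
Suppose that $|\phi'|\le\mu$, $|\phi''|\le\nu$, $\norm{\bm h}\le H$, $|r|\le R$ and $|Q(\bm\xi)|\le c\norm{\bm\xi}^2$. Put $a=\lVert\dot{\bm V}\rVert$ and $b=\lVert\dot{\bm W}\rVert$, so that $a^2+b^2=1$. Then
\begin{align}
|\ddot l|&\le c\big(\mu\sqrt{k_1k_2}\,\beta\norm{\bm x}a+Hb\big)^2
+R\mu\big(\nu k_2\beta\norm{\bm x}^2a^2+2\mu\sqrt{k_2}\norm{\bm x}ab\big)\label{eq:ab}\\
&\le c\big(\mu^2k_1k_2\beta^2\norm{\bm x}^2+H^2\big)
+R\mu\big(\nu k_2\beta\norm{\bm x}^2+\mu\sqrt{k_2}\norm{\bm x}\big).\label{eq:two}
\end{align}
\end{lemma}

\begin{proof}
The chain rule gives $\lVert\dot{\bm h}\rVert\le\mu\norm{\bm x}a$ and $\lVert\ddot{\bm h}\rVert_1\le\nu\norm{\bm x}^2a^2$. By the product rule and Cauchy--Schwarz,
\begin{align*}
\norm{\dot{\bm z}}&=\lVert\bm W^T\dot{\bm h}+\dot{\bm W}^T\bm h\rVert
\le\sqrt{k_1k_2}\,\beta\lVert\dot{\bm h}\rVert+Hb,\\
\norm{\ddot{\bm z}}_1&=\lVert\bm W^T\ddot{\bm h}+2\dot{\bm W}^T\dot{\bm h}\rVert_1
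\le k_2\beta\lVert\ddot{\bm h}\rVert_1+2\sqrt{k_2}\,b\lVert\dot{\bm h}\rVert .
\end{align*}
By (\ref{eq:chain}), $|\ddot l|\le c\norm{\dot{\bm z}}^2+R\mu\norm{\ddot{\bm z}}_1$, and (\ref{eq:ab}) follows. For (\ref{eq:two}), apply Cauchy--Schwarz to the square and use $a^2\le1$ and $2ab\le1$.
\end{proof}

\subsection{Sigmoid activation}
\begin{theorem}\label{th:sig2}
For two hidden layers with sigmoid activation, let $R=\max(|y|,|k_2-y|)$. Then
\begin{equation}\label{eq:sig2}
\alpha^*\le c_{k_2}(y)\,k_1\Big(1+\frac{k_2\beta^2\norm{\bm x}^2}{16}\Big)
+R\Big(\frac{k_2\beta\norm{\bm x}^2}{40}+\frac{\sqrt{k_2}\norm{\bm x}}{16}\Big).
\end{equation}
Moreover, with $\gamma=\frac1{16}+\frac{k_1\beta}{40}$ and $D=\big(\frac{k_1\beta}{160}+\frac1{40}\big)k_2\beta\norm{\bm x}^2$,
\begin{equation}\label{eq:sig2b}
\alpha^*\le k_1\Big(\frac{k_2\beta\norm{\bm x}}{16}\Big)^2+\frac{k_1k_2}{16}
+R\max\Big(\frac{k_1}{10}+\gamma\norm{\bm x}_1,\ \gamma k_2\norm{\bm x}_\infty+D\Big).
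\end{equation}
\end{theorem}

\begin{proof}
Since $0<f<k_2$, we have $|r|\le R$. By (\ref{eq:Qsig}), Lemma \ref{lem:two} applies with $\mu=\frac14$, $\nu=\frac1{10}$, $H=\sqrt{k_1}$ and $c=c_{k_2}(y)$. Then (\ref{eq:two}) is (\ref{eq:sig2}).

For (\ref{eq:sig2b}), use $c\le\frac{k_2}{16}+\frac R{10}$ in (\ref{eq:ab}). The part containing $\frac{k_2}{16}$ is at most the first two terms of (\ref{eq:sig2b}). The rest is $R\big(Da^2+2\gamma\sqrt{k_2}\norm{\bm x}ab+\frac{k_1}{10}b^2\big)$. Finally, $\norm{\bm x}^2\le\norm{\bm x}_1\norm{\bm x}_\infty$ gives $2\sqrt{k_2}\norm{\bm x}ab\le k_2\norm{\bm x}_\infty a^2+\norm{\bm x}_1b^2$.
\end{proof}

The second form is included for comparison with \cite[Theorem 5]{tk}, which reads
\begin{align}
\alpha^*\le{}&k_1\Big(\frac{k_2\beta\norm{\bm x}}{16}\Big)^2+\frac{k_1k_2}{16}
+|k_2-y|\max\bigg(\frac1{10}+\Big[\frac14+\frac\beta{10}\Big]\frac{k_1\norm{\bm x}_1}4,\nonumber\\
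&\qquad\Big[\frac14+\frac\beta{10}\Big]\frac{k_2\norm{\bm x}_\infty}4
+\Big[\frac\beta{1000}+\frac14\Big]k_1k_2\beta\norm{\bm x}_1\norm{\bm x}_\infty\bigg).\label{eq:p5}
\end{align}
By (\ref{eq:sig2b}), this false inequality becomes true after four replacements: $|k_2-y|$ by $R$, the leading $\frac1{10}$ by $\frac{k_1}{10}$, the second $\frac\beta{10}$ by $\frac{k_1\beta}{10}$, and $\frac\beta{1000}$ by $\frac\beta{160}$.

\subsection{ReLU activation}
\begin{theorem}\label{th:relu2}
For two hidden layers with ReLU activation, let $F=k_1k_2\beta^2\norm{\bm x}_1$ and $R=\max(|y|,|F-y|)$. Then
\begin{equation}\label{eq:relu2}
\alpha^*\le k_1k_2\beta^2\big(k_2\norm{\bm x}^2+\norm{\bm x}_1^2\big)+R\sqrt{k_2}\norm{\bm x}.
\end{equation}
\end{theorem}

\begin{proof}
Here $0\le h_i\le\beta\norm{\bm x}_1$ and $0\le f\le F$. By (\ref{eq:Qrelu}), Lemma \ref{lem:two} applies with $\mu=1$, $\nu=0$, $H=\sqrt{k_1}\beta\norm{\bm x}_1$ and $c=k_2$.
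\end{proof}

With $A_{max}=k_1k_2\beta^2\norm{\bm x}-y$, the statement printed in \cite[Theorem 6]{tk} is
\begin{equation}\label{eq:p6}
\alpha^*\le k_1(d+k_2)\beta^2\norm{\bm x}^2+\max\big(A_{max}k_2\norm{\bm x}_\infty,\ A_{max}\norm{\bm x}_1\big).
\end{equation}
We have $\norm{\bm x}_1^2\le d\norm{\bm x}^2$ and $\sqrt{k_2}\norm{\bm x}\le\max(k_2\norm{\bm x}_\infty,\norm{\bm x}_1)$. Hence (\ref{eq:relu2}) implies (\ref{eq:p6}) once its first term is multiplied by $k_2$ and $A_{max}$ is replaced by $R$.

For $y\le F/2$ and $\bm x\ne\bm0$, the estimate (\ref{eq:ab}) loses nothing. Equality holds in the limit $\bm V^i\to\beta\,\mathrm{sign}(\bm x)$, $W_{ij}\to\beta$, in the direction $\dot{\bm V}^i=a\bm x/(\sqrt{k_1}\norm{\bm x})$, $\dot W_{ij}=b/\sqrt{k_1k_2}$. In this range, $\alpha^*$ is exactly the maximum of the right side of (\ref{eq:ab}) over $a^2+b^2=1$.

\section{Concluding remarks}
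In this work, the four estimates of \cite{tk} were reduced to a bound on the single quadratic form $Q$. For ReLU, that bound is the Cauchy--Schwarz inequality. For the sigmoid, it is a weighted Cauchy--Schwarz inequality followed by a completion of squares. A second layer adds only the product rule. The corrected bounds hold for all parameters, but we have not determined every parameter value at which the printed expressions happen to remain valid.

\appendix[Counterexamples to the printed bounds]
In the first three items, $d=1$, $x\ge0$ and $\ddot l>0$ at a point where the loss is smooth. They therefore apply equally when $\alpha^*$ is read as $\sup\lambda_{max}(\nabla^2l)$.

\emph{1) One sigmoid layer.} Let $x=1$, $y=k$, $\sigma(w^j)=\frac23$ and $u^j=1/\sqrt k$. Then $\sigma'=\frac29$, $\sigma''=-\frac2{27}$ and $r=-\frac k3$. So $\ddot l=\frac{2k}{27}$, whereas (\ref{eq:p1}) allows only $\frac k{16}$. Also, for $x=1$, $k=1$ and $y=0$, the maximum of $\ddot l$ is $\kappa>0.077$.

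\emph{2) Two sigmoid layers.} Let $k_2=1$ and $z_0=-\ln(2+\sqrt3)$, so that $\sigma''(z_0)=q$. Take $x=0$, $y=-10$, $k_1=16$, $\beta=1$ and $W_{i1}=z_0/8$, with $\dot W_{i1}=\frac14$ and $\dot{\bm V}=\bm0$. Then $z=z_0$, $\dot z=2$ and $\ddot z=0$. So $\ddot l\ge40q>3.8$, whereas (\ref{eq:p5}) gives $2.1$.

The bound also fails for large weights. Take $x=1$, $k_1=2$, $\bm V=\bm0$, $\bm W=(z_0+w,\,z_0-w)^T$ and $\beta=w+2$, with $\dot{\bm V}=(1,-1)/\sqrt2$ and $\dot{\bm W}=\bm0$. Then $z=z_0$, $\dot z^2=w^2/8$ and $\ddot z=0$, so $\ddot l\ge q|y|w^2/8$ for $y<0$. Letting $w$ and $-y$ grow shows that the coefficient $\frac1{1000}$ must be raised to at least $q/16>\frac1{167}$. If instead $z_0=\ln2$ and $y=1$, then $\ddot l=w^2/108$. For large $w$ this exceeds the value $(w+2)^2/128+\frac18$ of (\ref{eq:p5}), so the factor $|k_2-y|$ must change too.

\emph{3) Two ReLU layers.} Let $x=1$, $y=0$, $k_1=1$, $k_2=2$ and $\beta=1$. For positive weights, $l=\frac12V^2(W_{11}+W_{12})^2$. When all three weights equal $\rho\in(0,1)$, the direction $(1,1,1)/\sqrt3$ gives $\ddot l=8\rho^2$. Hence $\alpha^*\ge8$, whereas (\ref{eq:p6}) gives $7$. In addition, the right side of (\ref{eq:p6}) is negative for large $y$.

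\emph{4) The ReLU convention.} For one hidden layer with $k=d=1$, the data points $(1,-1)$ and $(-1,-1)$ give $l(w)=\frac14\big((|w|+1)^2+1\big)$. The derivative jumps at $0$, although Theorem \ref{th:relu1} gives $\alpha^*=1$. A GD step with rate $1$ moves $w=0.1$ to $w=-0.45$ and increases the loss. Thus the ReLU constants do not guarantee descent for steps that cross a kink.

\end{document}
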